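\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{re}[theorem]{Remark}
\newtheorem{no}[theorem]{Notation}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\id}{{\rm id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}

\begin{document}
\title{Approximation numbers of Sobolev embeddings\\ of weighted function spaces in the limiting case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We consider the compact embedding of a Besov or Triebel--Lizorkin space $A^{s_1}_{p_1,q_1}$ with weight $(1+|x|^2)^{\alpha/2}$ into an unweighted space $A^{s_2}_{p_2,q_2}$ on the limiting line $s_1-s_2-d(1/p_1-1/p_2)=\alpha$. We find the power of $\log n$ in its approximation numbers for all $1\le p_i,q_i\le\infty$ with $(p_1,p_2)\ne(1,\infty)$, provided $\alpha/d>3+(1/p_2-1/p_1)_+$. In general the upper and lower bounds differ by a power of $\log\log n$. If $p_1\le2\le p_2$, or if both spaces are Besov spaces with $q_1\ge q_2$, we obtain the exact order for all admissible $\alpha$ with at most one exception. The power of the logarithm is in general not a piecewise linear function of $1/p_i$ and $1/q_i$. The proofs rest on new estimates for the linear widths of mixed-norm balls with long blocks.

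\section{Introduction}

The compactness of embeddings between weighted function spaces has been measured by entropy numbers and widths since the work of Mynbaev and Otel'baev \cite{MO} and of Haroske and Triebel \cite{HT94}, largely because of applications to spectral theory \cite{ET}. The model problem is
\begin{equation}\label{emb}
\id:A^{s_1}_{p_1,q_1}(\R^d,w_\alpha)\hookrightarrow A^{s_2}_{p_2,q_2}(\R^d),\qquad w_\alpha(x)=(1+|x|^2)^{\alpha/2},
\end{equation}
where each $A$ is $B$ or $F$. Put $\delta=s_1-s_2-d(1/p_1-1/p_2)$. For $\delta\ne\alpha$, the approximation numbers were studied by Haroske \cite{Ha95} and Skrzypczak \cite{Sk05,SV}, and the Gelfand and Kolmogorov numbers by Zhang and Fang \cite{ZF}. Apart from critical values of the parameters, their orders are powers of $n$ that do not depend on $q_1,q_2$.

On the line $\delta=\alpha$ logarithms appear. The entropy numbers of the Besov embeddings were treated there by K\"uhn, Leopold, Sickel and Skrzypczak \cite{KLSS}. For the approximation numbers, partial results are contained in \cite{MO,Sk06}, and the estimates of \cite{Ha97} leave gaps. Zhang and Fang \cite{ZF} point out this problem and suggest that the answer may involve $q_1$ and $q_2$.

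In this paper we determine the power of $\log n$. Theorem \ref{exact} gives the exact order in two ranges of indices, with one value of $\alpha$ and the pair $(p_1,p_2)=(1,\infty)$ excluded. Theorem \ref{main} covers all other indices in $[1,\infty]$ up to powers of $\log\log n$. In part of that range its upper bound needs $\alpha/d>3+(1/p_2-1/p_1)_+$.

The discretization used in \cite{KLSS,Sk05,ZF} leads on the limiting line to the identities
\[
\ell_u^b(\ell_p^s)\to\ell_v^b(\ell_q^s),\qquad b\sim\log s .
\]
Vasil'eva \cite{Va} estimated their approximation numbers for $1<p,u\le2\le q,v<\infty$, extending the work of Gluskin \cite{Gl}. Malykhin and Ryutin \cite{MR} determined when their Kolmogorov widths of proportional dimension are of the order of the norm. They also discovered that transposition of a matrix can give a good approximation when they are not. Recently Guo \cite{Guo} solved a different limiting problem, that of critical smoothness on a bounded domain.

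Our lower bounds start from a doubly substochastic matrix lying under the squared entries of the error. We regularize it and test it by Khintchine's inequality. The resulting square functions are familiar from the theory of structured random matrices \cite{GHLP}. For $p\le2\le q$, Gaussian approximants as in \cite{Gl,Guo} give matching upper bounds. In the other cases we write the identity, modulo small rank, as a sum of products of at most three sparse orthogonal matrices. One of the factors is a sparse random version of the transposition in \cite{MR}.

\begin{no}
We write $a_+=\max(a,0)$, $1/p+1/p'=1$ and $\sigma_p=1/p-1/2$. The symbols $\lesssim,\gtrsim,\sim$ hide constants that depend only on the fixed parameters. The symbols $\la,\ga,\approx$ hide in addition a fixed power of $\log 2b$, where $b$ is the number of blocks.
\end{no}

\begin{definition}
The $n$th approximation number of a bounded operator $T$ between complex Banach spaces is $a_n(T)=\inf\{\|T-M\|:\rank M<n\}$.
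\end{definition}

We use the following properties, see \cite{Pie}. The sequence $a_n(T)$ is nonincreasing, $a_1(T)=\|T\|$, and $a_n(T)=0$ if $\rank T<n$. Moreover,
\[
a_{m+n-1}(S+T)\le a_m(S)+a_n(T),\qquad a_n(RTS)\le\|R\|\,a_n(T)\,\|S\|.
\]
The same holds for the Gelfand numbers $c_n\le a_n$ and the Kolmogorov numbers $d_n\le a_n$. In finite dimensions $a_n(T^*)=a_n(T)$.

Sect.~2 states the results. Sect.~3 contains the discretization and the finite-dimensional estimates, which are the main part of the work. In Sect.~4 we return to function spaces.

\section{Main results}

For the unweighted spaces we refer to \cite{ET,Tr}. The weighted ones are normed by $\|fw_\alpha\,|\,A^s_{p,q}(\R^d)\|$, with $p<\infty$ in the $F$-case. We assume throughout that
\begin{equation}\label{stand}
1\le p_1,p_2,q_1,q_2\le\infty,\qquad \delta=\alpha>d\,(1/p_2-1/p_1)_+ .
\end{equation}
The inequality is the condition for compactness. Put $p=p_1$, $q=p_2$ and
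\[
u=\begin{cases}q_1&\text{for a $B$-source,}\\ p_1&\text{for an $F$-source,}\end{cases}\qquad
v=\begin{cases}q_2&\text{for a $B$-target,}\\ p_2&\text{for an $F$-target.}\end{cases}
\]
We abbreviate
\[
\eta=\Big(\frac1q-\frac1p\Big)_+,\qquad \Delta=\frac1u-\frac1v,\qquad \Delta_-=(-\Delta)_+,\qquad t=\min(p',q).
\]
For $p\le2\le q$ let $g_1=1/\max(u,2)-1/v$, $g_2=1/u-1/\min(v,2)$ and
\[
g_0=\begin{cases}(g_1)_+&\text{if }q<p',\\ \min(g_1,g_2)_+&\text{if }q=p',\\ (g_2)_+&\text{if }q>p'.\end{cases}
\]

\begin{theorem}\label{exact}
Assume \eqref{stand}, and let $a_n$, $n\ge2$, be the approximation numbers of \eqref{emb}.
\begin{enumerate}
\item[\rm(i)] If $p\le2\le q$, $t<\infty$ and $\alpha/d\ne1/t$, then
\[
a_n\sim n^{-\varkappa}(\log n)^{\varkappa+\Delta_--g_0\min(1,2\varkappa)},\qquad
\varkappa=\min\Big\{\frac\alpha d+\frac12-\frac1t,\ \frac{\alpha t}{2d}\Big\}.
\]
\item[\rm(ii)] If $q<2$ or $p>2$, and $u\ge v$, then $a_n\sim n^{-\varkappa}(\log n)^{\varkappa+\Delta_-}$ with $\varkappa=\alpha/d-\eta$.
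\end{enumerate}
\end{theorem}

The remaining indices require the following exponent.

\begin{definition}\label{defg}
Let $u<v$ and $q<2$. Put
\[
\lambda=\min\Big\{\frac1q-\frac1v,\frac1u\Big\},\qquad \mu=\frac1{{\rm med}(p,q,u)}-\frac1u,
\]
where ${\rm med}$ is the median. Define $g=g(p,q,u,v)$ as follows.
\begin{enumerate}
\item[\rm(a)] If $p<q$, then
$\displaystyle g=\frac{\Delta}{\max(\Delta,\lambda)}\,\min\Big\{\lambda-\sigma_q,\ \frac{\lambda\sigma_p-\mu\sigma_q}{\sigma_p+\sigma_q}\Big\}_+$.
\item[\rm(b)] If $p=q$, then
$\displaystyle g=\omega\min\Big\{1,\frac{\Delta}{\omega+\sigma_p}\Big\}$, where $\omega=\min\{\sigma_u,-\sigma_v\}_+$.
\item[\rm(c)] If $q<p<u$, then
$\displaystyle g=\omega\min\Big\{1,\frac{\Delta}{2\omega+\mu}\Big\}$, where $\displaystyle\omega=\min\Big\{\sigma_u,\frac{\Delta+\eta}2\Big\}_+$.
\item[\rm(d)] If $q<p$, $u\le p$ and $q<v$, then
\[
g=-\min_{0\le\xi,\zeta\le1}\max\{\Phi_{p,q,u,v}(\xi,\zeta),\ \Phi_{q',p',v',u'}(\zeta,\xi)\},
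\]
where
\[
\Phi_{p,q,u,v}(\xi,\zeta)=\max\Big\{\frac{1-\xi}p,\frac1v\Big\}-\min\Big\{\frac\zeta2+\frac{1-\zeta}{\max(q,u)},\frac1u\Big\}+(\sigma_p)_+(\xi-\zeta)_+ .
\]
\item[\rm(e)] If $v\le q<p$, then $g=0$.
\end{enumerate}
If $u<v$, $q\ge2$ and $p>2$, put $g(p,q,u,v)=g(q',p',v',u')$.
\end{definition}

We always have $0\le g\le1$. In case (d) this follows by taking $\xi=\zeta=0$ and from $\Phi\ge-\Delta$.

\begin{theorem}\label{main}
Assume \eqref{stand}. Let $q<2$ or $p>2$, let $u<v$, and put $\varkappa=\alpha/d-\eta$. Suppose that $g=0$ or $\varkappa>3$. Then for some $C$ and all $n\ge16$ the approximation numbers of \eqref{emb} satisfy
\[
\frac{n^{-\varkappa}(\log n)^{\varkappa-g}}{(\log\log n)^C}\ \lesssim\ a_n\ \lesssim\ n^{-\varkappa}(\log n)^{\varkappa-g}(\log\log n)^C .
\]
The lower bound holds for every $\varkappa>0$.
\end{theorem}

\begin{re}
Take two Besov spaces with $p_1=p_2$ and $q_1=q_2'<2$, and let $\varkappa>3$. The power of $\log n$ is $\varkappa-\Delta/2$ if $p_1=2$, but $\varkappa-\Delta^2/(1+\Delta)$ if $p_1=1$ or $p_1=\infty$. So it depends on $p_1$ even when $p_1=p_2$, and it is not piecewise linear in $1/q_1,1/q_2$.
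\end{re}

\begin{re}
We do not know whether the factors $\log\log n$ in Theorem \ref{main} are needed. We also do not determine the power of $\log n$ when $g>0$ and $\varkappa\le3$, or in the cases $\alpha/d=1/t$ and $t=\infty$ excluded from Theorem \ref{exact}{\rm(i)}.
\end{re}

Both theorems come from a finite-dimensional result. Let $I$ be an array of $b$ columns and $s$ rows, and let $N=sb$. For $x\in\mathbb C^I$ with columns $x_c$ put $\|x\|_{u,p}=\|(\|x_c\|_p)_c\|_u$. Let $J_{s,b}$ be the identity from $(\mathbb C^I,\|\cdot\|_{u,p})$ to $(\mathbb C^I,\|\cdot\|_{v,q})$. Its norm is $s^\eta b^{\Delta_-}$.

\begin{theorem}\label{fin}
Let $1\le p,q,u,v\le\infty$. There is $C_0=C_0(p,q,u,v)$ such that the following holds for $b\ge2$, $s\ge b^{C_0}$ and $n\le N/2$.
\begin{enumerate}
\item[\rm(i)] If $p\le2\le q$ and $t<\infty$, then $a_n(J_{s,b})\sim b^{\Delta_-}\min\{1,\,b^{-g_0}s^{1/t}(b/n)^{1/2}\}$.
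\item[\rm(ii)] If $q<2$ or $p>2$, and $u\ge v$, then $a_n(J_{s,b})\sim s^\eta b^{\Delta_-}$.
\item[\rm(iii)] If $q<2$ or $p>2$, and $u<v$, then $s^\eta b^{-g}\la a_n(J_{s,b})\la(N/n)^3s^\eta b^{-g}$.
\end{enumerate}
The upper bounds hold for all $n\le N$.
\end{theorem}

Finally we compare the three kinds of widths. For $\delta\ne\alpha$, the formulas of \cite{Sk05,ZF} give $a_n\sim\max(c_n,d_n)$ wherever they all apply. This fails on the limiting line.

\begin{cor}\label{comp}
Assume \eqref{stand}, and let $1<p<2<q<p'$, $2<u<v<\infty$ and $\alpha q/d<\Delta/(1/2-1/v)$. Then for \eqref{emb},
\[
a_n\gtrsim(\log n)^{\varkappa(1-2/u)}\max(c_n,d_n),\qquad\varkappa=\frac{\alpha q}{2d}.
\]
\end{cor}

\section{Sequence spaces and approximation numbers}

\subsection{Discretization of function spaces}

We use the wavelet theorem of \cite{HT05}, see also \cite[Chapter 6]{Tr}. A sufficiently smooth compactly supported wavelet system maps $B^s_{p,q}(\R^d,w_\alpha)$ and $F^s_{p,q}(\R^d,w_\alpha)$ isomorphically onto the sequence spaces with norms
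\[
\Big\|\Big(2^{j(s-d/p)}\big\|(w_{j,k}x_{j,k})_{k}\big\|_p\Big)_{j}\Big\|_q
\quad\text{and}\quad
\Big\|\,\big\|(2^{js}w_{j,k}x_{j,k}\chi_{j,k}(\cdot))_{j,k}\big\|_q\,\Big|\,L_p\Big\| .
\]
Here $j\ge0$, $k\in\mathbb Z^d$, $w_{j,k}=w_\alpha(2^{-j}k)$, and $\chi_{j,k}$ is the indicator of the cube with centre $2^{-j}k$ and side $2^{-j}$. One system serves both spaces in \eqref{emb}. We suppress the index of the finitely many generating wavelets, which affects only constants.

\begin{prop}\label{disc}
Assume \eqref{stand}. There are integers $s_m^-\sim s_m^+\sim2^{md}$, $m\ge0$, such that
\[
a_n(\id)\gtrsim2^{-m\alpha}a_n(J_{s_m^-,m+1})\quad\text{for all }m,n,
\]
and
\[
a_n(\id)\lesssim\sum_{m\ge0}2^{-m\alpha}a_{n_m}(J_{s_m^+,m+1})\quad\text{whenever }\sum_m(n_m-1)<n.
\]
The same holds for $d_n$.
\end{prop}

\begin{proof}
As in \cite{ZF}, let $I_{j,0}=\{(j,k):|k|\le2^j\}$ and $I_{j,i}=\{(j,k):2^{j+i-1}<|k|\le2^{j+i}\}$ for $i\ge1$. The $m$th layer consists of the $m+1$ sets $I_{j,i}$ with $j+i=m$. Each has $\sim2^{md}$ elements, and $w_{j,k}\sim2^{i\alpha}$ on it.

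The cubes of $I_{j,i}$ lie within distance $\sqrt d$ of the shell $2^{i-1}<|x|\le2^i$, or of the unit ball if $i=0$. Hence the cubes of one layer have bounded overlap. On a layer, the $F$-norm is therefore equivalent to the $B$-norm whose fine index equals its integrability index.

Multiply $x_{j,k}$ by $2^{j(s_2-d/p_2)}$. On the $m$th layer the target norm becomes $\|\cdot\|_{v,q}$, and the source norm becomes $2^{m\alpha}\|\cdot\|_{u,p}$ because $j\delta+i\alpha=m\alpha$. The projections onto the layers are contractions. As operators from source to target they have norm $\lesssim(m+1)2^{-m(\alpha-d\eta)}$, so their sum converges in norm to the embedding. The ideal property and subadditivity give the two inequalities.
\end{proof}

\subsection{Estimates from below}

In the rest of Sect.~3, $\|T\|$ is the norm from $\|\cdot\|_{u,p}$ to $\|\cdot\|_{v,q}$, and $C_0$ is as large as the arguments require. By duality we mean passing to the transposed matrix and the indices $(q',p',v',u')$. We first rewrite the exponent $g$.

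\begin{lemma}\label{lp}
In cases {\rm(a)} and {\rm(b)}, and in case {\rm(c)} with $p<2$, we have respectively
\begin{align}
g&=\max_{0\le\xi\le1,\ \chi\ge\xi}\min\{\lambda\xi-\sigma_q\chi,\ \Delta-\sigma_q\chi,\ \sigma_p\chi-\mu\xi\},\label{lpa}\\
g&=\max_{0\le\xi\le1}\min\{\omega\xi,\ \Delta-\sigma_p\xi\},\label{lpb}\\
g&=\max_{0\le\xi\le\theta\le1}\min\{\sigma_p\xi-\mu\theta,\ (1/q-1/v)\theta-\sigma_p\xi,\ \Delta-\sigma_p\xi\}.\label{lpc}
\end{align}
If $u\le p$ and $g>0$, the maxima in \eqref{lpa} and \eqref{lpb} are attained with $\xi=1$.
\end{lemma}

\begin{proof}
Put $\varphi=\min(\lambda\xi,\Delta)$. For fixed $\xi$, the minimum in \eqref{lpa} is at least $G\ge0$ for some $\chi\ge\xi$ exactly when
\[
G\le\varphi-\sigma_q\xi\quad\text{and}\quad(\sigma_p+\sigma_q)G\le\sigma_p\varphi-\sigma_q\mu\xi .
\]
The right-hand sides are proportional to $\xi$ for $\xi\le\Delta/\max(\Delta,\lambda)$. If $\lambda>\Delta$, then $u>q$ and $\mu>0$, so both decrease beyond this point. This proves \eqref{lpa}. Formula \eqref{lpb} is immediate. Eliminating $\xi$ in \eqref{lpc} leaves the conditions $G\le\sigma_u\theta$, $2G\le(\Delta+\eta)\theta$ and $2G\le\Delta-\mu\theta$, which give the formula in (c). Finally, if $u\le p$ and $g>0$, then $\Delta\ge\lambda$ in case (a) and $\Delta\ge\omega+\sigma_p$ in case (b).
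\end{proof}

A {\it plan} is a function $Q:I\times I\to[0,\infty)$ with $Q(i,I)\le1$ and $Q(I,j)\le1$ for all $i,j$. Here $Q(A,B)=\sum_{i\in A,j\in B}Q(i,j)$. We regard columns $c,c'$ as subsets of $I$.

\begin{lemma}\label{flow}
Let $T=\id-M$ with $\rank M<n\le N/2$. Let $R=1$, or let $R=N/n$ and $\sum_i|T_{ii}|\le N/8$. Then there is a plan with $Q(I,I)\gtrsim N$ and $R\,Q(i,j)\le|T_{ji}|^2$. For every $S\subset I$ it satisfies
\begin{equation}\label{sq}
R^{1/2}\big\|(Q(S,j)^{1/2})_j\big\|_{v,q}\lesssim\|T\|\,\|1_S\|_{u,p},
\end{equation}
and also the dual inequality.
\end{lemma}

\begin{proof}
By the max-flow min-cut theorem, the largest possible value of $Q(I,I)$ is
\[
\min_{A,B\subset I}\big(|I\setminus A|+|I\setminus B|+R^{-1}\|T_{B\times A}\|_{HS}^2\big).
\]
Put $H=A\cap B$. If $|H|<3N/4$, the first two terms exceed $N/4$. Otherwise $T_{H\times H}$ is the identity on a subspace of dimension at least $N/4$, so $\|T_{H\times H}\|^2_{HS}\ge N/4$. This settles $R=1$. Under the second assumption we also have $|{\rm tr}\,M_{H\times H}|\ge5N/8$, hence
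\[
\|T_{H\times H}\|_{HS}\ge\tfrac58Nn^{-1/2}-N^{1/2}.
\]
The two bounds together give $\|T_{H\times H}\|_{HS}^2\gtrsim RN$.

For \eqref{sq}, let $x$ have independent random signs on $S$ and vanish elsewhere. Then $\E\|Tx\|_{v,q}\ge\|\E|Tx|\|_{v,q}$, and Khintchine's inequality applies in each coordinate.
\end{proof}

We shall use the following consequence of H\"older's inequality, valid for random variables $f\ge0$:
\begin{equation}\label{mom}
\E f^{1/2}\ge(\E f)^{3/2}(\E f^2)^{-1/2}.
\end{equation}

\begin{prop}\label{low1}
The lower bounds in Theorem \ref{fin}{\rm(i)} and {\rm(ii)} hold.
\end{prop}

\begin{proof}
(i) By duality it suffices to show that, with $R=N/n$,
\[
\|T\|\gtrsim b^{\Delta_-}\min\{1,\,b^{-(g_1)_+}R^{1/2}s^{\sigma_q}\}.
\]
We may assume $\|T\|\le b^{\Delta_-}/8$. The diagonal part of $T$ has norm at most $\|T\|$. Applying it to unit vectors if $u\le v$, and to indicators of rows if $u>v$, gives $\sum|T_{ii}|\le N/8$. So Lemma \ref{flow} applies with $R=N/n$.

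Let $u<v$. We have $\|y\|_{v,q}\ge b^{-(1/2-1/v)_+}s^{\sigma_q}\|y\|_2$. Some point and some row $S$ satisfy $Q(S,I)\gtrsim|S|$. By \eqref{sq},
\[
\|T\|\gtrsim R^{1/2}s^{\sigma_q}b^{(1/2-1/u)_+-(1/2-1/v)_+}=R^{1/2}s^{\sigma_q}b^{-(g_1)_+}.
\]
Let $u\ge v$. Form $S$ by choosing one point from each column, uniformly and independently. Then $f=Q(S,c')$ is a sum of independent variables in $[0,1]$ with $\E f=Q(I,c')/s\le1$. Thus $\E f^2\le2\E f$, and \eqref{mom} gives $\E\sum_{c'}Q(S,c')^{1/2}\gtrsim b$. Since $\|y\|_{v,q}\ge b^{1/v-1}s^{\sigma_q}\|y\|_{1,2}$, we get $\|T\|\gtrsim R^{1/2}s^{\sigma_q}b^{\Delta_-}$.

(ii) If $p\ge q$, take $R=1$ and $S=I$. Then $\sum_jQ(I,j)^{1/2}\ge Q(I,I)\gtrsim N$, and H\"older's inequality gives the claim. If $p<q$, we may assume $q<2$ by duality. Then $\|\cdot\|_{v,q}\ge\|\cdot\|_{v,2}$, and we use (i) with $q=2$.
\end{proof}

For part (iii) we take $R=1$ and describe the plan by four numbers.

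\begin{lemma}\label{reg}
Fix $Z\ge1$. By setting some values of the plan to zero, one obtains a plan $Q\ne0$ and numbers $m_0\le b$, $D\le b^Z$ and $1\le m_1,m_2\le\min(m_0,D)$ with the following property. If $Q(i,j)>0$, $i\in c$ and $j\in c'$, then
\begin{gather*}
Q(i,I)\approx Q(I,j)\approx1,\qquad Q(c,I)\approx Q(I,c')\approx s,\\
Q(c,c')\approx s/m_0,\qquad Q(i,c')\approx1/m_1,\qquad Q(c,j)\approx1/m_2 .
\end{gather*}
Moreover $Q(i,j)\le1/D$, and $Q(i,j)\ge1/(2D)$ unless $D=b^Z$.
\end{lemma}

\begin{proof}
Consider the pairs for which one of $Q(c,c')/s$, $Q(i,c')$, $Q(c,j)$ is below $\varepsilon/b$. They have total mass at most $3\varepsilon N$, and we discard them, with $\varepsilon$ a small constant. Classify the other pairs by the dyadic sizes of these three quantities, computed for the original plan, and of $Q(i,j)$. All values $Q(i,j)\le b^{-Z}$ count as one size. One class has mass at least $N/L$, where $L\sim\log^42b$. It determines $m_0,m_1,m_2,D$, and all the upper bounds hold on it.

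Each of the seven displayed quantities is the mass of a cell in a partition of $I\times I$. If its stated value is $\tau$, the class meets at most $2N/\tau$ cells of that partition. Delete, repeatedly, any cell whose current mass is positive and below $\tau/(28L)$. The total loss is at most $N/(2L)$, and the lower bounds hold for what remains.

Call two sets {\it joined} if $Q$ gives their product positive mass. A point $i$ in use is joined to $\approx m_1$ columns, and its column is joined to $\approx m_0$ columns. Hence $m_1\la m_0\la b$. Also $m_1\la D$, because $Q(i,j)\le Q(i,c')$ and $b\le b^Z$. The same holds for $m_2$. Changing $m_0,m_1,m_2$ by logarithmic factors gives the stated inequalities.
\end{proof}

\begin{lemma}\label{tests}
Let $u<v$ and $0<\vartheta\le1$. If $\vartheta\ge m_2/D$, then
\begin{equation}\label{t1}
\|T\|\ga s^{1/q-1/p}\,\vartheta^{-\sigma_p}\,m_2^{\sigma_q}m_0^{-1/q}\max\{m_0^{1/v},(m_0/m_1)^{1/p}\}.
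\end{equation}
If $1/m_2\le\pi\le1$ and $\pi\vartheta\ge1/D$, then
\begin{equation}\label{t2}
\|T\|\ga s^{1/q-1/p}\,\vartheta^{-\sigma_p}\,\pi^{-\sigma_u}\max\{b^{-\Delta},\,m_0^{1/p-1/u}m_1^{-1/p}\}.
\end{equation}
The dual estimates hold with $m_1$ and $m_2$ interchanged. In particular,
\begin{equation}\label{t3}
\|T\|\ga s^{1/q-1/p}\,m_0^{1/p-1/u}m_1^{-\sigma_p}.
\end{equation}
\end{lemma}

\begin{proof}
Fix joined columns $c,c'$, and let $A\in\{c,I\}$ and $B\in\{c',I\}$. Put
\[
S_0=\{i\in A:Q(i,B)>0\},\qquad S_1=\{j\in B:Q(A,j)>0\}.
\]
By Lemma \ref{reg} these sets have the following shapes, up to logarithmic factors. An entry $k\times l$ means $k$ columns with $l$ points in each.
\[
\begin{array}{c|cccc}
(A,B)&(c,c')&(c,I)&(I,c')&(I,I)\\ \hline
S_0&1\times sm_1/m_0&1\times s&m_0\times sm_1/m_0&b\times s\\
S_1&1\times sm_2/m_0&m_0\times sm_2/m_0&1\times s&b\times s
\end{array}
\]
Take $\pi=1$ when $A=c$. Keep each column with probability $\pi$ and each point with probability $\vartheta$, all independently. Let $S$ consist of the kept points of $S_0$ in kept columns.

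For $j\in S_1$ put $f=Q(S,j)$. Then $\E f\approx\vartheta/m_2$ if $A=c$, and $\E f\approx\pi\vartheta$ if $A=I$. By the assumptions on $\pi$ and $\vartheta$,
\[
\E f^2\la(\E f)^2+(\vartheta/m_2+1/D)\,\E f\la(\E f)^2 .
\]
So $\E f^{1/2}\ga(\E f)^{1/2}$ by \eqref{mom}. If $S_0$ has shape $k\times l$, then $\vartheta l\ge1$ for large $C_0$. Since $u<\infty$, binomial moments give $\E\|1_S\|_{u,p}\la(\pi k)^{1/u}(\vartheta l)^{1/p}$. Averaging \eqref{sq}, we obtain
\[
\|T\|\ga(\E f)^{1/2}\,\|1_{S_1}\|_{v,q}\,(\pi k)^{-1/u}(\vartheta l)^{-1/p}.
\]
The four cases of the table give \eqref{t1} and \eqref{t2}. Duality applies because $v'<u'$. Estimate \eqref{t3} comes from the dual of \eqref{t1} with $\vartheta=1$.
\end{proof}

\begin{prop}\label{low2}
The lower bound in Theorem \ref{fin}{\rm(iii)} holds.
\end{prop}

\begin{proof}
By duality assume $q<2$, and take $Z=1/\sigma_q$.

{\tt Step 1}. The cases with $q<p$. In case (e), \eqref{t1} with $\vartheta=1$ gives $\|T\|\ga s^\eta$. In case (c) with $p\ge2$, so does \eqref{t3}.

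In case (c) with $p<2$, use \eqref{t3}, then \eqref{t1} with $\vartheta=\min(1,m_2/m_1)$, and then \eqref{t2} with $\pi=1$ and $\vartheta=1/m_1$. Since $\sigma_q>\sigma_p>0$, we get
\[
\|T\|\ga s^\eta\max\{m_0^\mu m_1^{-\sigma_p},\ m_0^{1/v-1/q}m_1^{\sigma_p},\ b^{-\Delta}m_1^{\sigma_p}\}.
\]
By \eqref{lpc} this is at least $s^\eta b^{-g}$.

In case (d), all exponents of $m_0$ in \eqref{t1} and \eqref{t2} are nonpositive, so we may replace $m_0$ by $b$. Write $m_1=b^\xi$ and $m_2=b^\zeta$. Take $\vartheta=\min(1,m_2/m_1)$ if $p<2$ and $\vartheta=1$ otherwise, and take both $\pi=1$ and $\pi=1/m_2$. The largest of the resulting bounds is $s^\eta b^{\Phi_{p,q,u,v}(\xi,\zeta)}$. The dual estimates give $s^\eta b^{\Phi_{q',p',v',u'}(\zeta,\xi)}$.

{\tt Step 2}. Sparse test vectors for $p\le q$. Apply \eqref{sq} to a single point and use $Q(i,j)^{q/2}\ge D^{1-q/2}Q(i,j)$. This gives
\begin{equation}\label{s1}
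\|T\|\ga D^{\sigma_q}m_1^{1/v-1/q}.
\end{equation}
The right-hand side is at least $1$ if $v\le2$ or $D=b^Z$. So assume $v>2$ and $D<b^Z$. Then all positive values of $Q$ are $\sim1/D$, and every point is joined to at most $2D$ points.

As $s\ge b^{C_0}$, we can choose greedily one point in use from each of $\approx b$ columns so that no $j$ is joined to two of them. With $\|y\|_{v,q}\ge b^{1/v-1/q}\|y\|_q$, inequality \eqref{sq} gives
\begin{equation}\label{s2}
\|T\|\ga D^{\sigma_q}b^{-\Delta}.
\end{equation}
In the same way, fix $c'$ and choose one point joined to $c'$ from each of $\approx m_0$ columns. Evaluating only in $c'$, we get for $u>q$
\begin{equation}\label{s3}
\|T\|\ga D^{-1/2}(m_0D/m_1)^{1/q}m_0^{-1/u}\ge D^{\sigma_q}m_1^{-1/u}.
\end{equation}
The dual of \eqref{sq}, applied to a single point, gives
\begin{equation}\label{s4}
\|T\|\ga D^{-\sigma_p}m_2^{1/p-1/u}.
\end{equation}
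Finally, apply the dual of \eqref{sq} to $\lceil m_0/m_2\rceil$ independent uniform points of $c'$. Each of the $\approx m_0$ columns joined to $c'$ is joined to this set with probability $\ga1$. When it is, it contains $\ga D/m_2$ points joined to the set. For $u>q$ this yields
\begin{equation}\label{s5}
\|T\|\ga D^{-1/2}(D/m_2)^{1/p'}m_0^{1/u'}(m_0/m_2)^{-1/q'}\ge D^{-\sigma_p}m_1^{\mu}.
\end{equation}

{\tt Step 3}. Cases (a) and (b). Write $D=b^\chi$. In case (a), let $b^\xi=m_1$ if $u\ge p$, and $b^\xi=\max(m_1,m_2)$ if $u<p$. Since $\lambda>0$, estimates \eqref{s1}--\eqref{s5} give
\[
\|T\|\ga\max\{b^{\sigma_q\chi-\lambda\xi},\ b^{\sigma_q\chi-\Delta},\ b^{\mu\xi-\sigma_p\chi}\},
\]
and \eqref{lpa} applies.

In case (b) with $u\ge p$, estimates \eqref{t3}, \eqref{s1} and \eqref{s2} give $\|T\|\ga\max\{m_1^{-\omega},m_1^{\sigma_p}b^{-\Delta}\}$, and \eqref{lpb} applies. If $u<p$, then $g=\omega$, and \eqref{t3} and \eqref{s1} give $\|T\|\ga b^{-\omega}$.
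\end{proof}

\subsection{Estimates from above}

The upper bound in Theorem \ref{fin}(ii) is the norm of $J_{s,b}$. So is the one in (iii) when $g=0$.

\begin{prop}\label{up1}
The upper bound in Theorem \ref{fin}{\rm(i)} holds.
\end{prop}

\begin{proof}
Let $X,Y$ be two norms on $\R^N$. Let $G$ be a standard Gaussian $N\times n$ matrix and $\gamma$ a standard Gaussian vector. Chevet's inequality and decoupling give, see \c\cite[Lemma 4.2]{Guo},
\[
\E\Big\|\id-\frac{GG^T}n\Big\|_{X\to Y}\lesssim
\frac{\|\id\|_{X\to\ell_2}\E\|\gamma\|_Y}{\sqrt n}+\frac{\|\id\|_{\ell_2\to Y}\E\|\gamma\|_{X^*}}{\sqrt n}+\frac{\E\|\gamma\|_Y\,\E\|\gamma\|_{X^*}}n .
\]
Passing to complex scalars and to rank less than $n$ changes only constants. For our norms the first two terms are bounded by multiples of
\[
(b/n)^{1/2}b^{-g_1}\big(s^{1/q}+\sqrt{\log N}\big)\quad\text{and}\quad(b/n)^{1/2}b^{-g_2}\big(s^{1/p'}+\sqrt{\log N}\big).
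\]
The third term is at most the product of the first two.

If $g_0>0$, then $\|J_{s,b}\|=1$, and both expressions are $\lesssim(b/n)^{1/2}b^{-g_0}s^{1/t}$ because $s\ge b^{C_0}$. This proves the claim. If $g_0=0$, use the same estimate for each column separately, with rank less than $\lceil n/b\rceil$. The direct sum has rank less than $n$ and error $\lesssim b^{\Delta_-}\min\{1,s^{1/t}(b/n)^{1/2}\}$.
\end{proof}

For part (iii), let $s,b,r$ be powers of two with $2\le r\le b$. All sizes below are also rounded down to powers of two. Call an $N\times N$ matrix $W$ a {\it cycle} if $\rank\sum_{\nu=0}^{r-1}W^\nu\le N/r$.

\begin{lemma}\label{amp}
If $W_1,\dots,W_k$ are cycles and $k\le3$, then
\[
a_{3N/r+1}(J_{s,b})\le r^3\max_{0<\nu_1,\dots,\nu_k<r}\|W_k^{\nu_k}\cdots W_1^{\nu_1}\| .
\]
\end{lemma}

\begin{proof}
The matrix $-\sum_{\nu=1}^{r-1}W_i^\nu$ differs from the identity by a matrix of rank at most $N/r$. So the product of these $k$ matrices differs from the identity by a matrix of rank at most $kN/r$. Expand the product.
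\end{proof}

We use two kinds of cycles.

{\it Mixing cycles.} Let $h\le b^{C}$ with $C$ fixed. Call an orthogonal $h\times h$ matrix $O$ {\it flat} if
\begin{equation}\label{flat}
\|O_{A\times B}\|_{2\to2}\la\big((|A|+|B|)/h\big)^{1/2}\quad\text{for all }A,B .
\end{equation}
The entries of a flat matrix are $\la h^{-1/2}$. By the Riesz--Thorin theorem,
\begin{equation}\label{HY}
\|O\|_{w\to w'}\la h^{-\sigma_w},\qquad1\le w\le2 .
\end{equation}
For Haar-distributed $O$ and fixed unit vectors, $\mathbb P(|\langle Ox,y\rangle|>\tau)\le2e^{-h\tau^2/2}$. A union bound over $A,B$ and over $1/4$-nets shows that $O$ is flat with probability at least $1-b^{-3}$. Hence there are orthogonal matrices $O_\beta$, $\beta\in\mathbb Z_r$, such that $O_\beta^TO_{\beta'}$ is flat whenever $\beta\ne\beta'$.

Divide the rows into $r$ equal {\it sheets}, indexed by $\beta\in\mathbb Z_r$ and identified with one another. Let $\Pi_\beta$ be permutation matrices on the coordinates of a sheet. Put
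\[
A_\beta=(O_\beta\oplus\dots\oplus O_\beta)\Pi_\beta,\qquad(Wx)_\beta=A_\beta^TA_{\beta+1}x_{\beta+1}.
\]
Then $\sum_\nu W^\nu=(A_\beta^TA_{\beta'})_{\beta,\beta'}$ has rank $N/r$, so $W$ is a cycle. For $0<\nu<r$, the power $W^\nu$ first shifts the sheets. It then acts on sheet $\beta$ as
\begin{equation}\label{mix}
\Pi_\beta^T(O\oplus\dots\oplus O)\Pi_{\beta+\nu},\qquad O\text{ flat}.
\end{equation}
If $\Pi_\beta$ does not depend on $\beta$, then \eqref{mix} acts by a flat matrix on each group of a prescribed partition into groups of size $h$. We call this {\it mixing along the partition}. The shifts preserve both norms. Moving them to the right of a product only renumbers the sheets, so we ignore them.

{\it Permutation cycles.} Let $m\le b$. Give each row a label $l\in\{1,\dots,m\}$, in the same way in all sheets. Let $\pi_1,\dots,\pi_m$ be permutations of the columns all of whose orbits have length $r$. Let $W$ act by $\pi_l$ on the rows with label $l$. Then $W$ is a cycle. We choose the permutations by the following lemma. Its first step is an edge-distribution estimate of the type used in \cite{FKS}.

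\begin{lemma}\label{swap}
Let $u<v$. For $b\times m$ arrays define $(S_\nu y)_{\pi_l^\nu(c),l}=y_{c,l}$. The $\pi_l$ can be chosen so that, for $0<\nu<r$ and $1\le w\le\infty$,
\[
\|S_\nu y\|_{v,q}\la\max\{1,\ m^{1/q-1/u},\ m^{1/v-1/w},\ b^{-\Delta}m^{1/q-1/w}\}\,\|y\|_{u,w}.
\]
\end{lemma}

\begin{proof}
{\tt Step 1}. Let $\pi$ be the shift by $b/r$ modulo $b$. Put $\pi_l=\tau_l^{-1}\pi\tau_l$ with independent uniform permutations $\tau_l$. We claim that with positive probability, for all $\nu$ and all sets $K_1,K_2$ of $k_1,k_2$ columns,
\begin{equation}\label{edges}
\#\{(c,l):c\in K_1,\ \pi_l^\nu(c)\in K_2\}\la k_1+k_2+mk_1k_2/b .
\end{equation}
Since $\pi^\nu$ has no fixed points, its arcs $(c,\pi^\nu c)$ split into three families of pairwise disjoint arcs. Fix one family, and consider $j$ distinct pairs $(l,\text{arc})$. The probability that each of these arcs leads from $\tau_lK_1$ to $\tau_lK_2$ is at most $(e^2k_1k_2/b^2)^j$. Here we used $b(b-1)\cdots(b-i+1)\ge(b/e)^i$. So the probability that at least $j$ pairs have this property is at most $(e^3mk_1k_2/(bj))^j$. Take $j=\lceil C(k_1+k_2)\log2b+2e^3mk_1k_2/b\rceil$ and sum over $K_1,K_2,\nu$ and the three families. This proves the claim.

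{\tt Step 2}. We estimate $\langle S_\nu y,z\rangle/(\|y\|_{u,w}\|z\|_{v',q'})$. Decompose $y$ and $z$ dyadically, first by the size of the entries and then by their number in a column. Entries below $b^{-2}$ times the largest are majorized by a constant array. At a logarithmic cost, we may thus assume that $y,z$ are indicators, each with comparable numbers of points in its nonempty columns.

Let $f=\langle S_\nu y,z\rangle\ge1$. Suppose that these $f$ common points involve $k_1$ columns of $y$ and $k_2$ columns of $z$. Put $l_i=f/k_i\in[1,m]$. The quotient is at most a constant times
\[
\frac{f}{k_1^{1/u}l_1^{1/w}k_2^{1/v'}l_2^{1/q'}}=f^{-\Delta}\,l_1^{1/u-1/w}\,l_2^{1/q-1/v}.
\]
By \eqref{edges}, either $l_1\la1$, or $l_2\la1$, or $f\ga l_1l_2b/m$. Since $f\ge\max(l_1,l_2)$, the quotient is then bounded, up to logarithms, by
\[
l_2^{1/q-1/u},\qquad l_1^{1/v-1/w},\qquad\text{or}\qquad(m/b)^\Delta\,l_1^{1/v-1/w}\,l_2^{1/q-1/u},
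\]
respectively. Maximizing over $l_1,l_2\in\{1,m\}$ gives the assertion.
\end{proof}

\begin{prop}\label{up2}
The upper bound in Theorem \ref{fin}{\rm(iii)} holds.
\end{prop}

\begin{proof}
{\tt Step 1}. Preparations. Assume $q<2$ and $g>0$. Let $r$ be the least power of two with $r\ge24N/n$. If $r>b$, the bound $\|J_{s,b}\|=s^\eta$ suffices. Otherwise enlarge $s$ and $b$ to powers of two. By Lemma \ref{amp} it is enough to find at most three cycles such that every product $U$ of their nontrivial powers satisfies $\|U\|\la s^\eta b^{-g}$. Below we divide the rows of every sheet, in the same way, into {\it slices} of equal size.

{\tt Step 2}. The basic operator for $p\le q$. Since $g>0$, we have $v>2$. Let $\xi$ be optimal in \eqref{lpa} or \eqref{lpb}, and put
\[
m=b^\xi,\qquad E=m^{\sigma_q}\max\{m^{-\lambda},b^{-\Delta}\}.
\]
We construct at most two cycles such that every product $K$ of their nontrivial powers satisfies
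\begin{equation}\label{K1}
\|Kx\|_{v,q}\la(E+m^{\mu-\sigma_p})\|x\|_{u,p}
\end{equation}
for all $x$, and
\begin{equation}\label{K2}
\|Kx\|_{v,q}\la E\,\|x\|_{u,q}
\end{equation}
for all $x$ with at most two nonzero coordinates in each slice.

Let $u\le p$, so that $m=b$. Take single rows as slices and mix along the rows. Since $u\le q\le v$, Minkowski's inequality bounds $\|K\|$ by the largest $\ell_u^b\to\ell_v^b$ norm of the flat matrices involved. By \eqref{HY} this norm is $\la b^{\sigma_v}+b^{-\sigma_u}$, which gives \eqref{K1}. The bound on the entries gives \eqref{K2}, because $\|Kx\|_{v,q}\la b^{\sigma_v}\|x\|_q$ for such $x$.

Let $u>p$. Take slices of $m$ rows, labelled $1,\dots,m$. First mix along the intersections of columns with slices, and then apply the permutation cycle. Let $y_{c,l}$ be the $\ell_q$-norm, after the mixing, of the part of column $c$ with label $l$. Then $\|Kx\|_{v,q}=\|S_\nu y\|_{v,q}$. Since $p\le q\le p'$, Minkowski's inequality and \eqref{HY} give $\|y_c\|_{p'}\la m^{-\sigma_p}\|x_c\|_p$. Lemma \ref{swap} with $w=p'$ yields
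\[
\|K\|\la\max\{m^{\mu-\sigma_p},\ m^{\sigma_v},\ b^{-\Delta}m^{\sigma_q}\},
\]
which implies \eqref{K1}. For $x$ as in \eqref{K2} we have $\|y_c\|_\infty\la m^{-1/2}\|x_c\|_q$. Lemma \ref{swap} with $w=\infty$ then gives \eqref{K2}.

If $p=q$, then $\mu-\sigma_p=-\sigma_u\le-\omega$ and $\sigma_q-\lambda\le-\omega$. So \eqref{K1} and \eqref{lpb} settle case (b).

{\tt Step 3}. Case (a). Let $(\xi,\chi)$ be optimal in \eqref{lpa}, and put $h=b^{\chi-\xi}$. Partition each column of a sheet into groups of size $h$, uniformly at random and independently. Let $U=KU_0$, where $U_0$ comes from mixing along this partition.

Form the bipartite multigraph whose vertices are the groups and the slices of a sheet. Its edges are the coordinates, each joining its group to its slice. Fix $C_2$ and put $s'=s/r$. For $j\le b^{C_2}$, the probability that some $j$ vertices span at least $2j$ edges is at most
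\[
(2bs')^j\binom{jh}{2j}\Big(\frac{2jm}{s'}\Big)^{2j}\le\Big(\frac{2e^2bh^2j^2m^2}{s'}\Big)^j .
\]
For large $C_0$ we can therefore fix a partition for which no such vertex set exists. By Hall's theorem, the edges of any subgraph on at most $b^{C_2}$ vertices can then be assigned to endpoints so that each vertex receives at most two.

Let $\|x\|_{u,p}\le1$. If we remove the $\lceil b^{C_1}\rceil$ largest entries of each column, the remainder has $\|\cdot\|_{u,q}$-norm at most $b^{-C_1(1/p-1/q)}$. The norm of $U$ from $\|\cdot\|_{u,q}$ to $\|\cdot\|_{v,q}$ is at most a fixed power of $b$. For large $C_1$ the remainder thus contributes at most $1/b$. So we may assume that $x$ has at most $\lceil b^{C_1}\rceil$ nonzero entries per column.

Apply the assignment, with $C_2$ large, to the groups meeting the support of $x$ and their adjacent slices. It splits $U_0x=x'+x''$ into disjointly supported parts. Here $x'$ has at most two nonzero coordinates in each slice, and $x''$ has at most two in each group. An orthogonal $h\times h$ matrix has norm at most $h^{\sigma_q}$ on $\ell_q$, so $\|x'\|_{u,q}\le h^{\sigma_q}$. By \eqref{HY}, $\|x''\|_{u,p}\la h^{-\sigma_p}$. Applying \eqref{K2} to $x'$ and \eqref{K1} to $x''$, we get
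\[
\|U\|\la h^{\sigma_q}E+h^{-\sigma_p}m^{\mu-\sigma_p}+b^{-1}\lesssim b^{-g}.
\]

{\tt Step 4}. Case (c). Since $g>0$, we have $q<p<u<2$. Let $(\xi,\theta)$ be optimal in \eqref{lpc}, and put $h=b^\xi$ and $m=b^\theta$. Take slices of $h$ rows, and label the rows of a sheet independently and uniformly by $1,\dots,m$. First mix along the intersections of columns with slices, and then apply the permutation cycle. Define $y_{c,l}$ as in Step 2.

Let $\Lambda$ be a set of $k$ labels, and let $C_1$ be large. By Chernoff's bound, a given slice has $\la1+hk/m$ rows with label in $\Lambda$, except with probability $b^{-C_1}$. There are at most $2^b$ sets $\Lambda$, and a sheet has at least $b^{C_0-2}$ independent slices. By Hoeffding's inequality \cite{Hoe} we can fix the labels so that two conditions hold for every $\Lambda$. At most $2sk/m$ rows have a label in $\Lambda$, and the proportion of exceptional slices is at most $2b^{-C_1}$.

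The exceptional slices contribute at most $(2sb^{-C_1})^\eta h^{\sigma_p}\|x_c\|_p$ to $\|y_c|_\Lambda\|_q$, which is negligible for large $C_1$. On the other slices we use \eqref{HY} and H\"older's inequality, first inside each slice and then over the column. Since $1/p-1/p'=2\sigma_p$, this gives
\[
\|y_c|_\Lambda\|_q\la(sk/m)^\eta(1+hk/m)^{2\sigma_p}h^{-\sigma_p}\|x_c\|_p .
\]
Hence the $k$th largest entry of $y_c$ is
\[
\la s^\eta\big(m^{-\eta}h^{-\sigma_p}k^{-1/p}+m^{1/p'-1/q}h^{\sigma_p}k^{-1/p'}\big)\|x_c\|_p .
\]
Apply Lemma \ref{swap} to the first summand with $w=p$ and to the second with $w=p'$. We obtain
\[
\|U\|\la s^\eta\big(h^{-\sigma_p}m^\mu+h^{\sigma_p}\max\{m^{\mu-2\sigma_p},\,m^{1/v-1/q},\,b^{-\Delta}\}\big).
\]
As $h\le m$, this is $\lesssim s^\eta b^{-g}$ by \eqref{lpc}.

{\tt Step 5}. Case (d). Write $\Phi=\Phi_{p,q,u,v}(\xi,\zeta)$ and $\Phi^*=\Phi_{q',p',v',u'}(\zeta,\xi)$ for an optimal pair $(\xi,\zeta)$. We may assume $\xi\ge\zeta$. Indeed, if $p<2$, then raising $\xi$ to $\zeta$ increases neither $\Phi$ nor $\Phi^*$. If $p\ge2$ we may pass to the dual problem, since the argument below needs only $q\le2$.

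Put $D=b^\xi$, $h_2=b^\zeta$ and $h_1=D/h_2$. Take slices of $h_1$ rows, and let $U=U_2U_1$. The factor $U_1$ comes from mixing along the intersections of columns with slices. The factor $U_2$ has the form \eqref{mix}, where each copy of $O$ acts on $h_2$ coordinates of one row. The $\Pi_\beta$ permute each row uniformly, independently for all rows and all $\beta$. Thus in every row $U_2$ maps the groups of one random partition of the columns onto the groups of an independent one.

{\tt Substep 5.1}. Fix nonempty sets $K_1,K_2$ of $k_1,k_2$ columns, and put
\begin{align*}
\delta_1&=1+Dk_2/b,&\delta_2&=h_1(1+h_2k_1/b),\\
\tau_1&=\min(1,Dk_2/b),&\tau_2&=\min(1,h_2k_1/b).
\end{align*}
Then $\delta_1\tau_1\sim Dk_2/b$ and $\delta_2\tau_2\sim Dk_1/b$. Chernoff's bound holds also for sampling without replacement \cite{Hoe}. So, except with probability $b^{-C_1}$, a slice has the following properties:
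\begin{itemize}
\item every input group of $U_2$ has $\la1+h_2k_1/b$ points in $K_1$;
\item every output group of $U_2$ has $\la1+h_2k_2/b$ points in $K_2$;
\item of the $D$ outputs reached through $U_1$ and $U_2$ from any one input, $\la\delta_1$ lie in $K_2$.
\end{itemize}
On such a slice, consider the submatrix of $U$ with inputs in $K_1$ and outputs in $K_2$. Each entry is a product of two entries of flat matrices, so its norm on $\ell_1$ is $\la D^{-1/2}\delta_1$. Since $U_1$ is orthogonal and preserves columns, \eqref{flat} shows that its norm on $\ell_2$ is $\la D^{-1/2}(\delta_1+\delta_2)^{1/2}$. With $w=\min(p,2)$, its norm on $\ell_w$ is therefore
\[
\la D^{-1/2}\delta_1^{2/w-1}(\delta_1+\delta_2)^{1/w'}.
\]
A given input reaches $K_2$ with probability at most $\tau_1$. A given output is reached from $K_1$ with probability at most $\tau_2$.

For fixed $\beta$ and $\nu$ the slices are independent. Counting all choices of $K_1,K_2,\beta,\nu$ and of a position in the slice, we have considered at most $4^bb^{O(1)}$ events. By Hoeffding's inequality we can fix the permutations so that the frequency of each event exceeds its probability by at most $b^{-C_1}$.

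{\tt Substep 5.2}. To estimate $\langle Ux,z\rangle$, decompose $x$ and $z$ dyadically by the norms of their columns. At a logarithmic cost we may assume that $x$ is supported in $K_1$ with $\|x_c\|_p\le k_1^{-1/u}$, and $z$ is supported in $K_2$ with $\|z_c\|_{q'}\le k_2^{-1/v'}$.

The exceptional slices contribute at most $(2sb^{-C_1})^\eta b^{O(1)}$, where the exponent $O(1)$ does not depend on $C_1$. This is negligible. On the other slices, only $2\tau_1s$ entries of each column of $x$ and $2\tau_2s$ entries of each column of $z$ matter. H\"older's inequality bounds their contribution by $\la s^\eta H(k_1,k_2)$, where
\[
H=D^{-1/2}\delta_1^{2/w-1}(\delta_1+\delta_2)^{1/w'}\,k_1^{1/w-1/u}k_2^{1/v-1/w}\,\tau_1^{1/w-1/p}\tau_2^{1/q-1/w}.
\]
It remains to show that $H\lesssim b^\Phi+b^{\Phi^*}$.

If $p\ge2$, then
\[
H\sim\big(k_2^{1/v}\tau_1^{-1/p}\big)\big(b^{-1/2}k_1^{-\sigma_u}\tau_2^{\sigma_q}\big)
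+\big(k_1^{1/u'}\tau_2^{-1/q'}\big)\big(b^{-1/2}k_2^{\sigma_v}\tau_1^{-\sigma_p}\big).
\]
The first factor is largest at $k_2\in\{1,b\}$, and the second at $k_1\in\{1,b/h_2,b\}$. The product of these maxima is $\sim b^\Phi$. The second summand gives $b^{\Phi^*}$ in the same way.

If $p<2$, then $\log H$ is convex in $\log k_2$, so only $k_2=1$ and $k_2=b$ matter. First,
\[
H(k_1,1)\sim D^{-1/2}(D/b)^{1/p'}k_1^{1/u'}\tau_2^{-1/q'}\lesssim b^{\Phi^*}.
\]
Second, $H(k_1,b)\sim D^{\sigma_p}b^{1/v-1/p}k_1^{1/p-1/u}\tau_2^\eta$. As $u\le p$, this is largest at $k_1=1$ or $k_1=b/h_2$. Hence
\[
H(k_1,b)\lesssim h_1^{\sigma_p}\,b^{1/v}\,h_2^{-1/2}(h_2/b)^{1/\max(q,u)}\lesssim b^\Phi .
\]
This completes case (d). In case (e) we have $g=0$.
\end{proof}

Propositions \ref{low1}, \ref{low2}, \ref{up1} and \ref{up2} prove Theorem \ref{fin}.

\section{Proofs of the main results}

Put $\rho=\alpha/d$. We sum over the layers as follows.

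\begin{lemma}\label{sum}
Assume \eqref{stand}. Let $S(k,b)=k^{\theta_1}b^{\theta_2}$ with $\theta_1>0$, and let $\varkappa,\varepsilon>0$ and $A\ge0$. Suppose that for $k\ge b\ge2$ and $s\ge b^{C_0}$,
\begin{equation}\label{hyp}
s^{-\rho}a_k(J_{s,b})\lesssim k^{-\varkappa}b^\gamma(\log2b)^A\min\Big\{\frac s{S(k,b)},\frac{S(k,b)}s\Big\}^\varepsilon .
\end{equation}
Then $a_n(\id)\lesssim n^{-\varkappa}(\log n)^\gamma(\log\log n)^A$ for $n\ge16$. The same holds for Kolmogorov numbers.
\end{lemma}

\begin{proof}
Let $n$ be large, and choose $m_*\sim\log n$ with $2^{m_*d}\sim S(n,\log n)$. Choose $M\sim\log n$ so large that
\[
\sum_{m>M}(m+1)2^{-md(\rho-\eta)}\lesssim n^{-\varkappa-1}.
\]
Put $n_m=\lceil n2^{-\varepsilon'|m-m_*|}\rceil$ for $m\le M$, and $n_m=1$ for $m>M$. Then $\sum(n_m-1)\lesssim n$. For small $\varepsilon'>0$ we have $n_m\ge\sqrt n$ for all $m\le M$. So the finitely many layers to which \eqref{hyp} does not apply contribute zero in Proposition \ref{disc}.

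Both $(m+1)/\log n$ and its reciprocal are $\lesssim1+|m-m_*|$. After decreasing $\varepsilon'$ if necessary, \eqref{hyp} bounds the term with index $m\le M$ by a multiple of
\[
n^{-\varkappa}(\log n)^\gamma(\log\log n)^A\,2^{-\varepsilon d|m-m_*|/2}.
\]
Summation and monotonicity finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{exact}}

Recall that $a_k(J_{s,b})=0$ for $s<k/b$. By Theorem \ref{fin}(i) and (ii), condition \eqref{hyp} holds with $A=0$, some $\varepsilon>0$, and the following data.
\[
\begin{array}{l|c|c|c}
&S(k,b)&\varkappa&\gamma\\ \hline
\text{(i), }\rho>1/t&k/b&\rho+1/2-1/t&\varkappa+\Delta_--g_0\\
\text{(i), }\rho<1/t&(kb^{2g_0-1})^{t/2}&\rho t/2&\varkappa+\Delta_--2\varkappa g_0\\
\text{(ii)}&k/b&\rho-\eta&\varkappa+\Delta_-
\end{array}
\]
In (i) we have $\varkappa>1/2$ exactly when $\rho>1/t$. So Lemma \ref{sum} gives the stated upper bounds.

In every row of the table, $S(k,b)\ge k/b$ for $k\ge b$. For large $n$ we can therefore choose $m\sim\log n$ with $s_m^-\sim S(n,\log n)$ and $(m+1)s_m^-\ge2n$. Proposition \ref{disc} and the lower bounds in Theorem \ref{fin} give $a_n\gtrsim n^{-\varkappa}(\log n)^\gamma$. \qed

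\subsection{Proof of Theorem \ref{main}}

Take $S(k,b)=k/b$. For $s\ge S$, Theorem \ref{fin}(iii) gives
\[
s^{-\rho}a_k(J_{s,b})\la k^{-\varkappa}b^{\varkappa-g}(S/s)^{\varkappa-3}.
\]
This is \eqref{hyp} if $\varkappa>3$. If $g=0$, we use instead $s^{-\rho}\|J_{s,b}\|=k^{-\varkappa}b^\varkappa(S/s)^\varkappa$. In both cases Lemma \ref{sum} gives the upper bound.

For the lower bound, choose $m\sim\log n$ with $2n\le(m+1)s_m^-\lesssim n$. Proposition \ref{disc} and Theorem \ref{fin}(iii) give
\[
a_n\gtrsim(n/\log n)^{-\varkappa}(\log n)^{-g}(\log\log n)^{-C}
\]
for every $\varkappa>0$. \qed

\subsection{Proof of Corollary \ref{comp}}

Put $\theta=\Delta/(1/2-1/v)<1$. Here $t=q$, $g_0=\Delta$ and $\rho<\theta/q$. Theorem \ref{exact}(i) gives
\[
a_n\sim n^{-\varkappa}(\log n)^{\varkappa(1-2/u+2/v)}.
\]
For these indices Vasil'eva \cite[Theorem 2]{Va} proved that
\[
d_k(J_{s,b})\lesssim\min\{1,\,k^{-1/2}s^{1/q}b^{1/v}\}^\theta
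\]
for $k$ up to a fixed proportion of $sb$. By monotonicity this holds for all $k$. Lemma \ref{sum} with $S=(kb^{-2/v})^{q/2}$ gives $d_n\lesssim n^{-\varkappa}(\log n)^{2\varkappa/v}$.

Finally, factor \eqref{emb} through the space with a slightly smaller weight exponent. The non-limiting theorem of \cite{ZF} gives $c_n\lesssim n^{-\varkappa'}$ for every $\varkappa'<\min\{\rho+1/2-1/p',\,\rho p'/2\}$. This minimum exceeds $\varkappa$ because $q<p'$. \qed

\end{document}
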